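# WHEN THE ACTOR READS THE NOISE: LIMITS OF CRITIC ROUTING IN FEDERATED LINEAR–QUADRATIC CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under critic routing, a federated agent trains its encoder on the value loss alone, and its actor reads the result. A recent analysis finds that this loss pushes distractors out of the encoder whatever the clients' physics, provided that the data-collecting policy ignores them. We determine how far that proviso can be dropped. Our model is population gradient flow in linear–quadratic control, with a linear encoder as wide as the state, a shared quadratic critic fitted to Monte-Carlo returns, and averaging after every step.

With i.i.d. distractors and an actor at its policy-gradient equilibrium, the noise weights never grow. With AR(1) distractors of any fixed correlation $\rho>0$, the tolerable heterogeneity has order exactly $\sqrt{1-\gamma}$ as the discount $\gamma$ tends to one. Below this scale the noise-free encoder is locally stable. At this scale, unstable two-client federations exist around every well-conditioned system with a nonzero optimal gain.

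The failure can be global. We construct open-loop unstable scalar clients with the same cost and the same optimal policy, arbitrarily close to each other when $\gamma$ is near one. For every actor that keeps a prescribed stability margin, any initial noise weight takes over the encoder and the cost diverges. Yet each client learns the optimal policy alone, as does federated policy gradient on raw observations. Keeping the critic's intercept local restores a tolerance that is independent of the horizon.

## 1 INTRODUCTION

In federated reinforcement learning, clients with different physics train one agent by averaging their updates. Their observations may contain distractors, which influence neither dynamics nor reward. Anonymous (2027) propose to remove them by *critic routing*: the value loss trains a shared encoder, and the actor reads the latent state through a stop-gradient. They report large gains over federated learning on raw observations.

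Their theory supports this design in two steps. Encoders that ignore the distractors form an invariant set (their Proposition 1). Near that set the value loss is a restoring force, for every correlation $\rho<1$ and arbitrary heterogeneity (their Theorems 2(d) and 4(b)). The second step rests on their Assumption A2, that the behaviour policy ignores the distractors. But the actor reads the encoder, so A2 generally fails as soon as there is noise to remove. Their Remark 2.5 notes that this adds a first-order term and leaves it open. Their experiments with correlated distractors do not include the encoder trained by the critic alone.

We show that the missing term can reverse the conclusion. If a little noise leaks through the encoder, the actor injects it into the plant. When the noise is persistent, the state becomes correlated with the current distractor, and the correlation depends on the client's physics. The distractor has become a *watermark* that identifies the client. A shared critic benefits from this information, because small differences in physics accumulate into large differences in return. The encoder therefore admits more noise, which strengthens the watermark.

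**Contributions.** (i) We compute the closed-loop force on the noise weights. For i.i.d. distractors and an equilibrium actor, we remove A2 globally. (ii) For each fixed $\rho>0$, we prove upper and lower bounds of order $\sqrt{1-\gamma}$ on the heterogeneity under which local stability survives, in every state dimension. (iii) We construct scalar federations in which critic routing diverges from every noisy initialisation, even with an unrestricted critic, while independent training and raw federated policy gradient converge to the optimum.

## 2 Related work

**Representations under exogenous noise.** The closest work is Anonymous (2027), whose linear–quadratic (LQ) clients and distractor model we adopt. Guarantees for multi-step inverse models likewise use policies that ignore the noise (Efroni et al., 2022; Lamb et al., 2023). Tian et al. (2026) prove that regression on cumulative costs recovers the state of a single linear system, using independent Gaussian inputs. Federated LQ control with an observed state is studied by Wang et al. (2023). Here the encoder being trained is inside the control loop.

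**Critics shared across environments.** Value prediction is known to favour features that identify the environment (Raileanu & Fergus, 2021; Garcin et al., 2025). Liu et al. (2026) study how value offsets between environments change sampled actor updates while leaving their expectation intact. Task-specific value outputs are an established design (Hessel et al., 2019), and our local intercept is a minimal version of it. Our distractors have the same law in every client, so they carry no identifying information until the agent acts on them.

**Feedback between learning and data.** This feedback is the subject of performative prediction (Perdomo et al., 2020) and policy confounding (Suau et al., 2024). Shi et al. (2026) construct self-confirming traps caused by superposed features. Gözel (2026) solves a partially observed LQ problem in which a bootstrapped critic misleads the actor. Our divergence needs neither bootstrapping nor a latent too small for the state, and it starts arbitrarily close to the optimum. The term watermark comes from secure control, where noise is injected deliberately so that its echo can be detected (Satchidanandan & Kumar, 2017).

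## 3 Problem: federated LQ control with distractors

Client $k\in\{1,\dots,N\}$ has dynamics

$$s_{t+1}=A_ks_t+B_ka_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_{w,k}),$$

with $s_t\in\mathbb R^d$, $a_t\in\mathbb R^{d_u}$ and $\Sigma_{w,k}\succ0$. Its cost is $s^\top Q_ks+a^\top R_ka$, with $Q_k\succ0$, $R_k\succeq0$ and discount $\gamma\in(0,1)$. It observes $o_t=[s_t;\xi_t]$, where

$$\xi_{t+1}=\rho\,\xi_t+\sqrt{1-\rho^2}\,\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,I_m),\qquad 0\le\rho<1 .$$

All driving noises are independent, and $m\ge1$ is arbitrary.

Data come from the stationary law of the current policy. We write $\mathbb E_k$ for this law in client $k$, and $\mathbb E$ when $k$ is also drawn uniformly. A bar denotes the average over clients. The policy's true value and action-value functions are $V_k(o)$ and $\mathcal Q_k(o,a)$.

## 4 Critic routing in closed loop

**Encoder and actor.** The encoder is $W=[U,E]$, with $U\in\mathbb R^{d\times d}$ invertible and $WW^\top=I$. The actor plays $a=K_z\,\mathrm{sg}[Wo]+\sigma\eta$, where $\sigma>0$ and $\eta$ is standard Gaussian. Put $X=U^{-1}E$ and $K=K_zU$. After a change of latent basis,

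$$z=s+\nu,\qquad \nu=X\xi,\qquad a=Kz+\sigma\eta .$$

The encoder is noise-free when $X=0$. A gain is *stabilising* if every $F_k=A_k+B_kK$ has spectral radius below one. A stabilising gain is *balanced* if

$$\mathbb E\big[\nabla_a\mathcal Q_k(o,a)\,z^\top\big]=0 .$$

By Stein's identity, this says that the averaged score-function update with Monte-Carlo returns has mean zero on the stationary data.

**Critic.** The shared critic $\hat V(z)=z^\top\hat Pz+\beta$ is the least-squares fit to the pooled Monte-Carlo returns, or equivalently to $V_k(o)$. We use a quadratic head, rather than the linear head of Anonymous (2027), because it is exact for a single client with a noise-free encoder. We also consider two variants. *Local intercepts* replace $\beta$ by one number $\beta_k$ per client. The *unrestricted* critic is $\hat V(z)=\mathbb E[V_k(o)\mid z]$.

**Federated update.** The encoder follows the gradient flow of half the pooled value loss, with the data and the critic held fixed in the differentiation. This is the population limit of averaging after every step. The gradient in the noise block is

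$$G=\mathbb E\big[(\hat V(z)-V_k(o))\,\nabla\hat V(z)\,\xi^\top\big],$$

and Lemma 1 reduces the flow to

$$\dot X=-(I+XX^\top)\,G\,(I+X^\top X).\tag{1}$$

A trajectory is an absolutely continuous solution of (1) along a measurable path of stabilising gains.

## 5 Theory: when a shared critic rewards noise

This section describes the results. Formal statements and proofs are in Appendix A.

**The closed-loop force (Theorem 1).** Near $X=0$ the flow is $\dot X\approx-\mathcal GX$. Under A2, $\mathcal G$ would be the positive semidefinite matrix $\mathbb E[\nabla\hat V\nabla\hat V^\top]$. For $\rho=0$ and a balanced actor, this formula remains exact at every $X$.

For $\rho>0$, $\mathcal G$ also contains a covariance across clients between two quantities. One is the critic's mean error on the client. The other is the client's correlation between latent state and distractor. This is the watermark term.

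**The tolerable heterogeneity (Theorem 2).** If clients differ by $\delta$, the mean errors can have size $\delta/(1-\gamma)$, and the correlations can differ by order $\rho\delta$. Their product competes with a restoring force of order one. We prove stability for $\delta\le c\sqrt{1-\gamma}$. Conversely, around any well-conditioned system with a nonzero optimal gain, we construct an unstable pair with $\delta\le C\sqrt{1-\gamma}/\rho$. Local intercepts cancel the mean errors, and stability then holds for $\delta\le c$ at every discount.

**Global divergence (Theorem 3).** Consider the scalar clients

$$s_{t+1}=\mu_k\,(As_t+a_t+w_t),\qquad A=10/\rho,\qquad\text{cost }s^2,\tag{2}$$

with all $\mu_k$ close to one. Each has the optimal mean action $-As$. The outcome is governed by $\Theta=\operatorname{Var}(\mu_k)/(1-\gamma)$. When $\Theta$ is small, critic routing with a balanced actor converges globally to the optimum. When $\Theta$ is large, every nonzero noise weight grows until the encoder has no weight on the state, and the cost tends to infinity. Divergence holds for any actor that keeps the prescribed stability margin. It also holds for $\lambda$-returns, with $1-\gamma\lambda$ in place of $1-\gamma$.

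The local effect already appears at an ordinary discount. For $\gamma=0.99$ and $(\mu_1,\mu_2)=(1,1.1)$ at the optimal gain, formula (4) gives $\mathcal G\approx-5.5$, whereas A2 would give $+9.2$.

## 6 Discussion

Our results do not contradict the theorems of Anonymous (2027). They mark how far those theorems extend. The restoring force survives in closed loop for i.i.d. distractors, the setting of that paper's main experiment. For persistent distractors, invariance of the noise-free set cannot be upgraded to attraction without a bound on heterogeneity that shrinks with the horizon. Federation, persistence and critic routing are each needed in our example: removing any one prevents the divergence.

**Scope.** We analyse population dynamics with a linear encoder of width $d$ and an optimally fitted critic. Wider or nonlinear encoders, auxiliary losses, several local steps and Adam are not covered, and we report no experiments. The bounds of Theorem 2 match in $\gamma$ but differ by a factor $1/\rho$. Global divergence is proved only for the strongly unstable family (2), and it is the only result that we extend to $\lambda$-returns.

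## REFERENCES

Anonymous. Learning what to share: Latent representations for FedRL with observation distractors. Submitted to *ICLR*, 2027.

Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, and J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022.

M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

S. Garcin et al. Studying the interplay between the actor and critic representations in reinforcement learning. arXiv:2503.06343, 2025.

I. Gözel. Learning suffers more than the policy class under partial observability: A closed-form analysis. arXiv:2608.07228, 2026.

M. Hessel, H. Soyer, L. Espeholt, W. Czarnecki, S. Schmitt, and H. van Hasselt. Multi-task deep reinforcement learning with PopArt. *AAAI*, 2019.

A. Lamb et al. Guaranteed discovery of control-endogenous latent states with multi-step inverse models. *TMLR*, 2023.

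Z. Liu, Y. Meng, Z. Zhao, X. Liu, and Y. Chen. Shared actors need not share critics: Effects of value mismatch in parallel reinforcement learning. arXiv:2608.26481, 2026.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

R. Raileanu and R. Fergus. Decoupling value and policy for generalization in reinforcement learning. *ICML*, 2021.

B. Satchidanandan and P. R. Kumar. Dynamic watermarking: Active defense of networked cyber-physical systems. *Proceedings of the IEEE*, 105(2), 2017.

D. Shi, A. Han, F. Chen, Y. Duan, J. Gao, and J. M. Hernández-Lobato. Self-confirming superposition traps in reinforcement learning. arXiv:2609.32966, 2026.

M. Suau, M. Spaan, and F. Oliehoek. Bad habits: Policy confounding and out-of-trajectory generalization in RL. *Reinforcement Learning Journal*, 2024.

Y. Tian, K. Zhang, R. Tedrake, and S. Sra. Cost-driven representation learning for linear quadratic Gaussian control: Part II. arXiv:2603.07437, 2026.

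H. Wang, L. F. Toso, A. Mitra, and J. Anderson. Model-free learning with heterogeneous dynamical systems: A federated LQR approach. arXiv:2308.11743, 2023.

## A THEORY: STATEMENTS AND PROOFS

**Reading guide.** Appendix A.1 contains standard computations. The orthogonality argument in Lemma 1 is that of Lemma 23 in Anonymous (2027), and Lemma 2 follows the usual LQ calculus (Fazel et al., 2018). Appendices A.2–A.4 prove the three theorems. The targets are Monte-Carlo returns, and the critic is the shared quadratic one, unless stated otherwise.

### A.1 The flow and the closed forms

**Lemma 1.** *For each of the three critics, the flow preserves $WW^\top=I$ and satisfies (1). Moreover, $\frac{d}{dt}\|E\|_F^2=-2\operatorname{tr}(X^\top G)$.*

*Proof.* The entries of $\nabla\hat V(z)z^\top$ belong to the critic's class, so the residual $\hat V-V_k$ is orthogonal to them. Since $s=z-X\xi$, we get $\mathbb E[(\hat V-V_k)\nabla\hat V\,s^\top]=-GX^\top$. The original latent is $Uz$, and therefore

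$$\dot E=-U^{-\top}G,\qquad \dot U=U^{-\top}GX^\top .$$

These give $\dot WW^\top=0$ and the last claim. Finally, $\dot X=U^{-1}(\dot E-\dot UX)$, and $WW^\top=I$ gives $(U^\top U)^{-1}=I+XX^\top$. □

For a stabilising gain, define $P_k$ and $\Sigma_k$ by

$$P_k=Q_k+K^\top R_kK+\gamma F_k^\top P_kF_k,\qquad \Sigma_k=\Omega_k+F_k\Sigma_kF_k^\top,$$

where $\Omega_k=\Sigma_{w,k}+\sigma^2B_kB_k^\top$. Put

$$\Delta_k=R_kK+\gamma B_k^\top P_kF_k,\qquad \Gamma_k=(I-\gamma\rho F_k^\top)^{-1}\Delta_k^\top K,\qquad H_k=I+\rho(I-\rho F_k)^{-1}B_kK .$$

**Lemma 2.** *We have $\mathbb E_k[z\xi^\top]=H_kX$ and*

$$V_k=s^\top P_ks+2s^\top\Gamma_k\nu+\nu^\top D_k\nu+\text{const},$$

*where $D_k$ does not depend on $X$. At $X=0$ the constant is $(\gamma\operatorname{tr}P_k\Omega_k+\sigma^2\operatorname{tr}R_k)/(1-\gamma)$, and $K$ is balanced exactly when $\overline{\Delta_k\Sigma_k}=0$.*

*Proof.* The next state is $F_ks+B_kK\nu$ plus independent noise of covariance $\Omega_k$. Stationarity gives $\mathbb E_k[s\xi^\top]=\rho(F_k\mathbb E_k[s\xi^\top]+B_kKX)$, which is the first claim.

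Dropping the index $k$, matching coefficients in Bellman's equation gives the equation for $P$, the constant, and

$$\Gamma=\Delta^\top K+\gamma\rho F^\top\Gamma,$$

$$(1-\gamma\rho^2)D=K^\top(R+\gamma B^\top PB)K+\gamma\rho\,(K^\top B^\top\Gamma+\Gamma^\top BK).$$

At $X=0$ we have $\mathbb E_k[\nabla_a\mathcal Q_k\mid s]=2\Delta_ks$, which gives the last claim. □

At $X=0$, define the critic's mean error $r_k=\mathbb E_k[\hat V-V_k]$ and the matrix

$$T_k=2\Sigma_k(\hat P-P_k)+r_kI .$$

Isserlis' formula gives $\mathbb E_k[(\hat V-V_k)ss^\top]=T_k\Sigma_k$. The normal equations, which determine the critic uniquely, are thus

$$\overline{r_k}=0,\qquad \overline{T_k\Sigma_k}=0 .\tag{3}$$

With local intercepts, every $r_k$ is zero.

### A.2 The closed-loop force (Theorem 1)

**Theorem 1.** *Let the critic be quadratic, with shared or local intercepts.*

*(a) For every stabilising $K$, we have $G=\mathcal GX+O(\|X\|^3)$, locally uniformly in $K$. Here*

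$$\mathcal G=4\hat P\,\overline{\Sigma_k}\,\hat P-4\hat P\,\overline{\Sigma_k\Gamma_k}+2\hat P\,\overline{T_k(H_k-I)},\tag{4}$$

*with $\hat P$ evaluated at $X=0$.*

*(b) If $\rho=0$ and $K$ is balanced, then $G=\mathbb E[\nabla\hat V\nabla\hat V^\top]X$ for every $X$. Hence $\|E\|_F$ is nonincreasing along every trajectory with a balanced actor, for arbitrary clients.*

*Proof.* (a) In the variables $u=(z,\nu)$, the residual $\hat V-V_k$ is a constant plus $u^\top M_ku$, with $M_k$ symmetric. By Lemma 2, the first block row of $M_k$ is $(\hat P-P_k,\ P_k-\Gamma_k)$. Isserlis' formula gives

$$\mathbb E_k[(\hat V-V_k)z\xi^\top]=\mathbb E_k[\hat V-V_k]\,H_kX+2\,\mathbb E_k[zu^\top]\,M_k\begin{bmatrix}H_kX\\X\end{bmatrix}.$$

The covariance of $u$, the critic and its mean errors depend smoothly on $(K,XX^\top)$. Also $\mathbb E_k[zu^\top]=(\Sigma_k,0)+O(\|X\|^2)$. Up to $O(\|X\|^3)$, the right side therefore equals

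$$\big[T_kH_k+2\Sigma_k(P_k-\Gamma_k)\big]X=\big[T_k(H_k-I)+r_kI+2\Sigma_k\hat P-2\Sigma_k\Gamma_k\big]X .$$

Average over $k$, use $\overline{r_k}=0$, and multiply on the left by $2\hat P$.

(b) Now $\xi$ is independent of $(k,s)$, and $\mathcal Q_k(o,a)$ does not depend on $\xi$. So $V_k$ depends on $\xi$ only through the action, whose derivative in $\xi$ is $KX$. Gaussian integration by parts in $\xi$ yields

$$G=\mathbb E[\nabla\hat V\nabla\hat V^\top]X-2\hat P\,\mathbb E[z\,\nabla_a\mathcal Q_k^\top]KX+2\,\mathbb E[\hat V-V_k]\,\hat PX .$$

The second term vanishes because $K$ is balanced, and the third because the intercept is optimal. Lemma 1 gives the monotonicity. □

### A.3 The tolerable heterogeneity (Theorem 2)

Call a system $(A,B,Q,R,\Sigma_w)$ *$M$-regular* with gain $K$ if $M$ bounds the norms of these five matrices, the norms of $Q^{-1}$, $\Sigma_w^{-1}$ and $K$, the number $\sigma$, and $\sum_{j\ge0}\|(A+BK)^j\|$. The distance between two systems is the largest norm difference between their five matrices. The *spread* of a federation is the largest distance between two of its clients.

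**Theorem 2.** *There are $c,C>0$, depending only on $M,d,d_u$, with the following properties.*

*(a) (Stability.) Suppose that all clients are $M$-regular with a common gain $K$ that is balanced at $X=0$. If the spread is at most $c\sqrt{1-\gamma}$, then $\mathcal G+\mathcal G^\top\succeq cI$ for every $\rho\in[0,1)$. Consequently, small noise weights decay exponentially while the gain stays near $K$. With local intercepts, spread at most $c$ suffices.*

*(b) (Instability.) Take any system that is $M$-regular with its optimal gain $K$, where $\|K\|\ge1/M$. Let $\rho>0$ and $1-\gamma\le c\rho^2$. There are two $2M$-regular clients with the same cost, within distance $C\sqrt{1-\gamma}/\rho$ of this system, for which $K$ is balanced at $X=0$ and $\operatorname{tr}\mathcal G\le-1$. The point $(0,K)$ is then unstable under (1) coupled with any $C^1$ actor dynamics that are at rest there.*

*Proof of (a).* Let $\delta$ be the spread. All estimates are uniform in $\gamma$ and $\rho$. The matrices $P_k,\Sigma_k,\Delta_k,H_k$ are bounded, and $P_k,\Sigma_k\succeq I/M$. Subtracting the defining equations of two clients shows that these matrices differ between clients by $O(\delta)$. Since $\overline{\Delta_k\Sigma_k}=0$, it follows that $\Delta_k=O(\delta)$ and $\Gamma_k=O(\delta)$.

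Put $Y=\hat P-P_1$. The constants in Lemma 2 differ between clients by $O(\delta/(1-\gamma))$. Together with $\overline{r_k}=0$, this gives

$$|r_k|\le C\delta\Big(\|Y\|+\frac1{1-\gamma}\Big).$$

The second equation in (3) can be written as

$$2\,\overline{\Sigma_kY\Sigma_k}=2\,\overline{\Sigma_k(P_k-P_1)\Sigma_k}-\overline{r_k(\Sigma_k-\Sigma_1)} .$$

The Frobenius inner product of the left side with $Y$ is at least $2\|Y\|_F^2/M^2$. Hence $\|Y\|\le C(\tau+\delta^2\|Y\|)$, where $\tau=\delta+\delta^2/(1-\gamma)$. For small $\tau$ this gives $Y=O(\tau)$. Likewise,

$$\overline{r_k(H_k-I)}=\overline{r_k(H_k-H_1)}=O(\tau).$$

Formula (4) now reads $\mathcal G=4P_1\Sigma_1P_1+O(\tau)$, which proves the bound. With local intercepts $r_k=0$, and the same argument applies with $\tau=\delta$. The decay follows from (1), Theorem 1(a) and the continuity of $\mathcal G$ in $K$.

*Proof of (b).* Let $F,P,\Sigma,\Omega$ belong to the given system. Optimality of $K$ gives $RK+\gamma B^\top PF=0$. Put

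$$\varepsilon=\sqrt{1-\gamma},\qquad \vartheta=\frac{\gamma\operatorname{tr}(P\Omega)}{2+(d+2)\varepsilon^2},\qquad Z=\big(K(P+\vartheta\Sigma^{-1})(I-\rho F)^{-1}\big)^\top .$$

Both $\vartheta$ and $\|Z\|_F$ lie between positive constants. For $\delta>0$, to be chosen below, define two clients by

$$B_\pm=B\pm\frac{\delta Z}{1\pm\varepsilon},\qquad A_\pm=F-B_\pm K,\qquad \Sigma_{w,\pm}=(1\pm\varepsilon)\Omega-\sigma^2B_\pm B_\pm^\top .$$

Then $F_\pm=F$, $P_\pm=P$ and $\Sigma_\pm=(1\pm\varepsilon)\Sigma$. Moreover, $(1\pm\varepsilon)\Delta_\pm=\pm\gamma\delta Z^\top PF$. Thus $K$ is balanced and $\overline{\Sigma_k\Gamma_k}=0$.

We claim that $\hat P=P+\vartheta\Sigma^{-1}$. With this choice and the intercept that centres the errors,

$$r_\pm=\pm\varepsilon\Big(\vartheta d-\frac{\gamma\operatorname{tr}(P\Omega)}{\varepsilon^2}\Big)=\mp\frac{2\vartheta(1+\varepsilon^2)}{\varepsilon},\qquad T_\pm=2\vartheta\Big(1\mp\frac1\varepsilon\Big)I .$$

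These satisfy (3), which proves the claim. Next,

$$\overline{T_kB_k}=2\vartheta B-\frac{2\vartheta\delta}{\varepsilon}\cdot\frac{1+\varepsilon^2}{1-\varepsilon^2}\,Z .$$

Taking the trace in (4) gives

$$\operatorname{tr}\mathcal G=4\operatorname{tr}(\hat P\Sigma\hat P)+2\rho\operatorname{tr}\big(Z^\top\overline{T_kB_k}\big)\le C-\frac{4\vartheta\rho\,\delta}{\varepsilon}\|Z\|_F^2 .$$

This is at most $-1$ when $\delta$ is a large enough constant times $\varepsilon/\rho$. The hypothesis $\varepsilon^2\le c\rho^2$ then makes the perturbation small, so $\Sigma_{w,\pm}\succ0$ and both clients are $2M$-regular.

Finally, $G$ vanishes at $X=0$ for every gain. The Jacobian of the coupled dynamics is therefore block triangular, with noise block $X\mapsto-\mathcal GX$. This block has an eigenvalue with positive real part. □

### A.4 Global divergence (Theorem 3)

Consider the clients (2), normalised so that $\sigma^2+\operatorname{Var}(w_t)=1$. Their common optimal gain is $K=-A$, with stationary cost $\mu_k^2$ per step. Write

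$$e=\|X\|=\|E\|/|U|,\qquad \Theta=\operatorname{Var}(\mu_k)/(1-\gamma).$$

Fix $x_*\in(\rho,1)$. Call a gain *admissible* if every closed-loop pole $\mu_k(A+K)$ lies in $[-x_*,x_*]$.

**Theorem 3.** *Let $0<\rho<x_*<1$. There are $\delta_0,c,C>0$, depending only on $\rho$ and $x_*$, such that the following hold for all $N$, $m$, $\gamma$ and all $\mu_1,\dots,\mu_N\in[1,1+\delta_0]$. Balanced gains exist at every $X$, and all of them are admissible.*

*(a) (Divergence.) Let $\Theta\ge C$, and let the shared critic be quadratic or unrestricted. Along every trajectory with admissible gains and $e(0)>0$, $e$ increases to infinity in finite time. Hence $U\to0$, and every client's stationary cost tends to infinity. The same holds for the quadratic critic at its $\lambda$-return fixed point, $\lambda\in[0,1]$, provided that $\operatorname{Var}(\mu_k)\ge C(1-\gamma\lambda)$.*

*(b) (Convergence.) Let the critic be quadratic and the actor balanced. Suppose that $\Theta\le c$, as for a client training alone, or that the intercepts are local. Then $e\to0$ exponentially and $K\to-A$, from every $X(0)$.*

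*(c) (Raw observations.) The federated policy-gradient flow $\dot K_o=-\mathbb E[\partial_a\mathcal Q_k\,o^\top]$ for the policy $a=K_oo+\sigma\eta$ converges exponentially to $[-A,0]$ from every stabilising gain.*

**Notation.** We regard each client quantity as a function of $\mu$, at fixed $K$ and $e>0$. Put

$$\alpha=\mu A,\qquad x=\mu(A+K),\qquad b=\alpha-x=-\mu K,\qquad \Lambda=1+e^2 .$$

The next state is $xs-b\nu$ plus independent noise of variance $\mu^2$. Note that $\rho\alpha\ge10$ and $b\ge9$. Let $S=\mathbb E_ks^2$ and $v=\mathbb E_kz^2$.

Within a client, write $\nu=nz+z^\perp$, where $z^\perp$ is independent of $z$ and has variance $\omega$. Then $s=(1-n)z-z^\perp$, and Lemma 2 gives

$$V_k=L+p\,(z^2-v)+2\chi\,zz^\perp+q\,\big((z^\perp)^2-\omega\big),\tag{5}$$

with

$$L=\frac S{1-\gamma},\qquad p=P(1-n)^2+2\Gamma n(1-n)+Dn^2,\qquad \chi=(1-n)(\Gamma-P)+n(D-\Gamma),$$

$$P=\frac1{1-\gamma x^2},\qquad \Gamma=-\frac{\gamma Pxb}{1-\gamma\rho x},\qquad D=\frac{\gamma Pb^2(1+\gamma\rho x)}{(1-\gamma\rho x)(1-\gamma\rho^2)} .$$

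The value of $q$ will not matter. By (1),

$$e\dot e=\Lambda^2\Phi,\qquad \Phi=\mathbb E\big[(V_k-\hat V)\,\hat V'(z)\,\nu\big].\tag{6}$$

Below, $f\asymp g$ means $cg\le f\le Cg$. Constants depend only on $(\rho,x_*)$, and not on the later choice of $\delta_0\le1$.

**Lemma 3 (monotone watermark).** *For $\mu\in[1,2]$ and $|x|\le x_*$, we have $n<0$, $p\ge1$, and*

$$S\asymp v\asymp\partial_\mu S\asymp\partial_\mu v\asymp\Lambda,\qquad |n|\asymp\partial_\mu n\asymp e^2/\Lambda,\qquad \omega\asymp e^2 .$$

*The quantities $p$, $\partial_\mu p$ and $\chi$ are bounded.*

*Proof.* Lemma 2 gives $\mathbb E_k[s\nu]=-\rho be^2/(1-\rho x)$. Stationarity gives $(1-x^2)S=\mu^2+b^2e^2-2xb\,\mathbb E_k[s\nu]$, and $v=S+2\mathbb E_k[s\nu]+e^2$. In partial fractions,

$$(1-\rho x)S=\sum_\pm\frac{(1\pm\rho)\mu^2+(1\mp\rho)e^2b^2}{2(1\pm x)},\qquad (1-\rho x)v=\sum_\pm\frac{(1\pm\rho)\mu^2+(1\mp\rho)e^2(\alpha\pm1)^2}{2(1\pm x)} .$$

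From $nv=\mathbb E_k[z\nu]$ and $\omega=e^2-n^2v$ we obtain

$$n=-\frac{e^2(\rho\alpha-1)}{(1-\rho x)v},\qquad \omega v=\frac{e^2}{1-x^2}\Big(\mu^2+\frac{e^2b^2(1-\rho^2)}{(1-\rho x)^2}\Big).$$

Thus $S/\Lambda$, $v/\Lambda$, $|n|\Lambda/e^2$ and $\omega/e^2$ are smooth and positive on the compact range of $(\mu,K,e^2/\Lambda)$, where $e^2/\Lambda\in[0,1]$. The coefficients $P,\Gamma,D$ are smooth for $\gamma\in[0,1]$. This proves the size estimates and all upper bounds. The quadratic part of $V_k$ dominates the first cost $s^2$, so $p\ge(1-n)^2\ge1$.

For the lower bounds on derivatives, use the elasticity $\mu\,\partial_\mu\log f$. It adds over products, and the elasticity of a positive sum is at least that of its least elastic term. Since $\alpha$, $x$ and $b$ are proportional to $\mu$:

- $\mu^2$, $b^2$ and $(\alpha\pm1)^2$ have elasticity at least $20/11$;
- $1/(1\pm x)$ and $1/(1-\rho x)$ have elasticity at least $-1/2$;
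- $1/(\rho\alpha-1)$ has elasticity at least $-10/9$.

So $S$ and $v$ have elasticity at least $9/11$. The elasticity of $1/|n|$ is at least $\frac{20}{11}-\frac12-\frac{10}9>\frac15$, which gives $\mu\,\partial_\mu n\ge|n|/5$. □

**Lemma 4 (balanced actors).** *For small $\delta_0$, a balanced gain exists at every $X$. Every balanced gain is admissible and satisfies $\chi_k\le-1/2$ and $|x_k|\le Ce^2$ for all $k$.*

*Proof.* Differentiating Bellman's equation in the action gives

$$\mathbb E_k[\partial_a\mathcal Q_k\mid o]=2\gamma\mu\big(P(xs-b\nu)+\rho\Gamma\nu\big)=2\gamma\mu P\Big(xs-\frac{b\nu}{1-\gamma\rho x}\Big).\tag{7}$$

Hence $\mathbb E_k[z\,\partial_a\mathcal Q_k]=2\gamma\mu Pv\,g$, where

$$g=x(1-n)-\frac{bn}{1-\gamma\rho x}.$$

A gain is balanced when a positively weighted average of the $g_k$ vanishes. These formulas also hold at $e=0$, with $n=0$.

If $x\ge0$ then $g\ge0$, strictly so if $x>0$. If $x=-y$ with $\rho\le y<1$, then $vg\le-y\,\mathbb E_k[sz]+bv|n|$. Substituting the moments computed in Lemma 3, which hold for all $|x|<1$, gives

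$$vg\le-\frac{y\mu^2}{1-y^2}-\frac{e^2b\,[\alpha(y-\rho)+1-\rho y]}{(1-y^2)(1+\rho y)}<0 .$$

The poles $x_k$ have a common sign, and their ratios are at most $1+\delta_0$. Take $\rho(1+\delta_0)\le x_*$. The intermediate value theorem gives a balanced gain, and every balanced gain has $-x_*\le x_k\le0$. Some $g_k$ is nonnegative. For that client $|x_k|\le b_k|n_k|\le Ce^2$, and the bound extends to the others.

The function $g$ is Lipschitz in $\mu$ and has a vanishing weighted average, so $|g_k|\le C\delta_0$. Now substitute $bn/(1-\gamma\rho x)=x(1-n)-g$ into $n\Gamma$ and $nD$:

$$(1-n)P+n\Gamma=1-n+O(|g|),\qquad (1-n)\Gamma+nD=\frac{\gamma^2\rho^2\,bx\,(1-n)}{(1-\gamma\rho x)(1-\gamma\rho^2)}+O(|g|).$$

The coefficient $\chi$ is the second expression minus the first. Since $x\le0$ and $n\le0$, we get $\chi_k\le-1+C\delta_0\le-1/2$. □

We will repeatedly use the identity

$$\operatorname{Cov}(f_1,f_2)=\tfrac12\,\mathbb E\big[(f_1(\mu)-f_1(\mu'))(f_2(\mu)-f_2(\mu'))\big],$$

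where $\mu'$ is an independent copy of $\mu$. It turns bounds on derivatives into bounds on covariances, in units of $\operatorname{Var}(\mu)$. It also shows that reweighting the clients by factors between $c$ and $C$ changes $\operatorname{Var}(\mu)$ by at most a constant factor.

**Proof of Theorem 3(a), quadratic critic.** Write $\hat V=\hat pz^2+\beta$. By (5) and Lemma 3,

$$\hat p=\frac{\operatorname{Cov}(L_k,v_k)+2\,\overline{p_kv_k^2}}{\operatorname{Var}(v_k)+2\,\overline{v_k^2}}\asymp1+\Theta .$$

Put $\psi=L+2pv-3\hat pv-\beta$. Then (5) gives

$$\mathbb E_k[(V_k-\hat V)z^2]=v\psi,\qquad \mathbb E_k[(V_k-\hat V)zz^\perp]=2v\chi\omega .$$

The normal equations give $\overline{v_k\psi_k}=0$. Let a subscript $v$ denote client weights proportional to $v_k$. Substituting $\nu=nz+z^\perp$ into (6), we obtain

$$\Phi=2\hat p\,\overline{v_k}\,\big[\operatorname{Cov}_v(\psi,n)+2\,\mathbb E_v(\chi\omega)\big].\tag{8}$$

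Lemma 3 yields

$$\operatorname{Cov}_v(L,n)\asymp\Theta e^2,\qquad |\operatorname{Cov}_v(\psi-L,n)|\le C\delta_0^2(1+\Theta)e^2,\qquad |\chi\omega|\le Ce^2 .\tag{9}$$

For small $\delta_0$ and large $\Theta$, it follows that $\Phi\ge c\,\Theta^2\Lambda e^2$ at every admissible gain. By (6), $\dot e\ge ce(1+e^2)^3$, so $e$ reaches infinity in finite time. Finally, $U^2=1/\Lambda$ and $S_k\asymp\Lambda$.

**Proof of Theorem 3(a), unrestricted critic.** Let a subscript $z$ denote the posterior over clients, whose weights are proportional to $v_k^{-1/2}\exp(-z^2/(2v_k))$. Put $f=L+p(z^2-v)$, so that $\hat V(z)=\mathbb E_zf$. Differentiating, and then using (5), gives

$$\hat V'(z)=z\,\mathcal A,\qquad \mathcal A=\operatorname{Cov}_z(f,-1/v)+2\,\mathbb E_zp,$$

$$\mathbb E[(V_k-\hat V)\nu\mid z]=z\,\mathcal B,\qquad \mathcal B=\operatorname{Cov}_z(f,n)+2\,\mathbb E_z(\chi\omega).$$

Thus $\Phi=\mathbb E[z^2\mathcal A\mathcal B]$.

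Let $\Theta_z=\operatorname{Var}_z(\mu)/(1-\gamma)$ and $u=1+z^2/\Lambda$. By Lemma 3, $|\partial_\mu(f-L)|\le C\Lambda u$ and $\partial_\mu(-1/v)\asymp1/\Lambda$. Hence each of $\mathcal A$ and $\mathcal B/e^2$ is a number in $[c\Theta_z,C\Theta_z]$ plus $O(u)$. Young's inequality gives

$$\mathcal A\mathcal B\ge e^2(c\,\Theta_z^2-Cu^2).$$

The event $\Lambda\le z^2\le2\Lambda$ has probability at least $c$. On it the posterior is within constant factors of uniform, so $\Theta_z\ge c\Theta$. Since $\mathbb E[z^2u^2]\le C\Lambda$, we get $\Phi\ge\Lambda e^2(c\,\Theta^2-C)$, and we conclude as before.

**Proof of Theorem 3(a), $\lambda$-returns.** Let $\lambda<1$, and redefine $\Theta=\operatorname{Var}(\mu_k)/(1-\gamma\lambda)$. Up to a constant common to all clients, the $\lambda$-return of a critic with curvature $\hat p$ is

$$\sum_{j\ge0}(\gamma\lambda)^j\big(s_{t+j}^2+\zeta z_{t+j+1}^2\big),\qquad \zeta=\gamma(1-\lambda)\hat p .$$

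For any fixed $\zeta\in[0,1]$, its conditional mean has the form (5), with $L=(S+\zeta v)/(1-\gamma\lambda)$. As in Lemma 3, $p\ge1$, and $p$, $\partial_\mu p$ and $\chi$ are bounded by compactness. The argument for the quadratic critic therefore applies, and the fitted curvature satisfies $\hat p(\zeta)\asymp1+\Theta$.

It remains to locate the fixed point. Since $\Theta\ge1$, we have $1-\gamma\lambda\le\delta_0^2$. Hence

$$0<\gamma(1-\lambda)\hat p(\zeta)\le C(1-\gamma\lambda)(1+\Theta)\le C\delta_0^2<1 .$$

The affine map $\zeta\mapsto\gamma(1-\lambda)\hat p(\zeta)$ thus sends $[0,1]$ into $(0,1)$. Its unique fixed point lies in that interval. □

**Proof of Theorem 3(b).** Lemmas 3 and 4 give $\chi_k\omega_k\le-ce^2$. With a shared intercept, (9) bounds the bracket in (8) above by

$$e^2\big(C\Theta+C\delta_0^2(1+\Theta)-c\big).$$

With local intercepts, (8) holds with $\psi=2(p-\hat p)v$ and $\hat p=\overline{p_kv_k^2}\big/\overline{v_k^2}\asymp1$. The bracket is then at most $e^2(C\delta_0^2-c)$.

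Under either hypothesis of (b), $\Phi\le-ce^2$ for small $\delta_0$. So $\dot e\le-ce$ by (6), and Lemma 4 gives $K\to-A$. □

**Proof of Theorem 3(c).** Write $K_o=[\theta_1-A,\ \theta_2^\top]$ and $x=\mu\theta_1$. The moments of $s$ and formula (7) hold with $-b\nu$ replaced by $\mu\theta_2^\top\xi$. Hence $-\theta^\top\dot\theta$ is the client average of $2\gamma\mu^2P$ times

$$\mathbb E_k\Big[\Big(\theta_1s+\frac{\theta_2^\top\xi}{1-\gamma\rho x}\Big)\big(\theta_1s+\theta_2^\top\xi\big)\Big]=\frac{x^2}{1-x^2}+\frac{\|\theta_2\|^2}{1-\rho x}\Big[\frac{x^2+\rho x}{1-x^2}+\frac1{1-\gamma\rho x}\Big].$$

For $|x|<1$, the last bracket is at least $-\frac{|x|}{1+|x|}+\frac1{1+\rho}\ge\frac1{1+\rho}-\frac12>0$. So $\|\theta\|$ decreases exponentially while the gain is stabilising.

Similarly, $-\theta_1\dot\theta_1$ is the client average of $2\gamma\mu^2P$ times a quantity that is at least

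$$\frac{x^2}{1-x^2}-\frac{\|\theta(0)\|^2}{(1-\rho)^2}.$$

Since $1\le P\le1/(1-\gamma)$, this average is positive when $\max_k|x_k|$ is close enough to one. The gain therefore never leaves the stabilising set. □

**Remark (no actor avoids the loss).** An inadmissible gain gives some client a cost per step above $1/(1-x_*^2)$, and $x_*$ may be chosen arbitrarily close to one. So for every $\rho\in(0,1)$ and every $J$, there are a discount and a federation (2) with the following property. From any noisy initial encoder, and for every rule that chooses the actor's linear gain, some client's stationary cost exceeds $J$ times its optimum at some time during training.
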